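# ACCURACY OF THE STOPPING CRITERION IN A LEVEL SET METHOD FOR TOPOLOGY OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** The level set algorithm of Amstutz stops when the topological derivative has the wrong sign on a set of measure at most $a$. We ask how far such a design can be from the optimum. The setting is the tracking problem for the Poisson equation with a binary source term and exact sensitivities. On an interval, the worst $L^1$ distance to the relaxed optimum, taken over all data, is of order exactly $\sqrt a$. On a planar Lipschitz domain it lies between two powers of $a$ whose exponents, which are not explicit, are positive and strictly smaller than $1/2$. The designs that break the square root law are built from prefractal clamped plates.

*Mathematics Subject Classification.* 49K20, 49K40, 49Q10, 31A30.

*Key words and phrases.* topology optimization, level set method, stopping criterion, bang-bang control, clamped plate.

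## 1. Introduction

The method of Amstutz and Andrä [2] represents a design by the sign of a function $\psi$, and moves $\psi$ towards the topological derivative $g_\psi$ until the two have the same sign. It was analyzed in [1] for a binary source term in the Poisson equation. In that problem, agreement of the signs is equivalent to global optimality. The algorithm of [1, Section 8.1] stops earlier, as soon as the set $[\psi g_\psi<0]$ has area at most a tolerance $a$. It is natural to ask what this guarantees about the design.

The integral of $|g_\psi|$ over that set bounds the error on the cost (see, *e.g.*, [14, Corollary 4.5]). This says little about the design, because the cost is weakly continuous. The error estimates for bang-bang controls that we know of rely on a nondegeneracy of the unknown solution: either a bound on the measure of the set where its switching function is small, or a growth condition [5, 6, 12]. Indeed, stability under small linear perturbations of the cost is equivalent to the solution being bang-bang [7]. Such hypotheses can fail for the problem of [1], which need not have an optimal design at all.

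The present paper studies the worst case over all data. Let $\omega(a)$ be the largest $L^1$ distance between the relaxed optimum and a design which passes the test with exact sensitivities. On an interval we prove that $\omega(a)$ is of order exactly $\sqrt a$. The same rate holds in the plane for a fixed smooth optimal design in a smooth Dirichlet problem, so one might expect it in general. This is false. On a planar Lipschitz domain we prove, for small $a$,
$$c\,a^{\gamma_1}\le\omega(a)\le C\,a^{\gamma_0},\qquad\text{with absolute exponents}\quad 0<\gamma_0\le\gamma_1<\tfrac12 .$$
In particular, every tolerance can be met if and only if an optimal design exists.

The problem reduces to a sign inequality for the bilaplacian. For the Laplacian, the $L^1$ estimate of Brezis and Strauss [3] would give a linear bound. Our upper bound uses instead a covering argument in the spirit of Lin's $W^{2,\varepsilon}$ estimate [10] and of mean porosity [9].

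For the lower bound, we observe that a clamped edge with bending moment $\tau$ can be imitated by a band of misplaced material of width $\sqrt{a|\tau|}$. We then show that perforating an edge increases $\int|\tau|^{1/2}$ by a fixed factor, and we iterate. The profile at a single slit is the one found by Philip [11] for Stokes flow. Iterated constructions play a similar role for harmonic measure [4].

Section 2 fixes the setting, and Section 3 derives the sign inequality. The one-dimensional case is solved in Section 4. Section 5 proves the upper bound, and Section 6 constructs the plates. The main theorem is obtained in Section 7. Three elliptic estimates are gathered in an appendix.

## 2. Problem statement

Let $D\subset\mathbb R^2$ be a bounded connected Lipschitz open set and $\Gamma_D\subset\partial D$ a part of positive measure. Let $\mathcal V$ be the space of $H^1(D)$ functions vanishing on $\Gamma_D$. For $f\in L^2(D)$, we define $Sf\in\mathcal V$ by
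$$\int_D\nabla Sf\cdot\nabla v=\int_Dfv\qquad\forall v\in\mathcal V.$$
The operator $S$ is self-adjoint, compact and injective on $L^2(D)$. It is bounded from $L^2(D)$ to $L^\infty(D)$ by Stampacchia's truncation argument [13]. We write $\|\cdot\|$ for the $L^2$ norm and $|A|$ for the Lebesgue measure of $A$.

Let $\mathcal E$ be the set of *designs*, that is, of measurable functions $u:D\to\{0,1\}$. Given $y^\dagger\in L^2(D)$ and $\nu\in\mathbb R$, the problem of [1] is to minimize over $\mathcal E$
$$j(u)=\frac12\|Su-y^\dagger\|^2+\nu\int_Du .$$
Two arbitrary values of the control reduce to $\{0,1\}$ by an affine change. The topological derivative is
$$g_u=\nu+S(Su-y^\dagger),$$
and the set where it has the wrong sign is
$$E_u=[u=0,\ g_u<0]\cup[u=1,\ g_u>0].$$
If $u$ is the characteristic function of $[\psi<0]$ and $|[\psi=0]|=0$, then $E_u=[\psi g_u<0]$ up to a null set. Thus the stopping criterion reads $|E_u|\le a$.

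By strict convexity, $j$ has a unique minimizer $u^\star$ among the functions with values in $[0,1]$. Since $\mathcal E$ is weakly dense in this set, an optimal design exists if and only if $u^\star\in\mathcal E$. Our object of study is
$$\omega(a)=\sup\big\{\|u-u^\star\|_{L^1(D)}:\ y^\dagger\in L^2(D),\ \nu\in\mathbb R,\ u\in\mathcal E,\ |E_u|\le a\big\}.$$

## 3. Optimality conditions

The two lemmas of this section also hold on an interval.

**Lemma 3.1.** *Let $u\in\mathcal E$, $\delta=u-u^\star$ and $\phi=S^2\delta$. Then $|\delta|\le1$ and*
$$\phi\,\delta\le0\quad\text{a.e. in }D\setminus E_u.\tag{3.1}$$
*Moreover $\Delta^2\phi=\delta$ in $D$, $\delta=0$ a.e. in $[\phi=0]$, and*
$$\|S\delta\|+\|\phi\|_{L^\infty(D)}\le C_0|E_u|,\tag{3.2}$$
*where $C_0$ depends only on $(D,\Gamma_D)$.*

*Proof.* Set $g^\star=g_{u^\star}$, so that $\phi=g_u-g^\star$. The optimality of $u^\star$ gives $g^\star\delta\ge0$ a.e., while $g_u\delta\le0$ outside $E_u$. This proves (3.1). By interior regularity $\phi\in H^4_{loc}(D)$, hence its derivatives of order at most four vanish a.e. in $[\phi=0]$. Finally,
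$$\|S\delta\|^2=\int_D\phi\delta\le|E_u|\,\|\phi\|_{L^\infty}\le C|E_u|\,\|S\delta\|,$$
which yields (3.2). □

**Lemma 3.2.** *Let $\delta:D\to\{-1,0,1\}$ be measurable, with $\delta\,S^2\delta\le0$ a.e. outside a measurable set $B$. Then there exist a target $y^\dagger$ and a design $u$ such that, for $\nu=0$, we have $u^\star\in\mathcal E$, $u-u^\star=\delta$ and $|E_u|\le|B|$.*

*Proof.* Let $u$ be the characteristic function of $[\delta=1]\cup[\delta=0,\ S^2\delta<0]$. Then $u-\delta\in\mathcal E$, and this design is optimal for $y^\dagger=S(u-\delta)$. We have $g_u=S^2\delta$, so $E_u\subset B$ up to a null set. □

**Remark 3.3.** Standard arguments give rates for fixed regular data.

(1) If $|[|g^\star|\le t]|\le Ct$ for all $t>0$, then $\|\delta\|_{L^1}\le C|E_u|$. Indeed, $|g^\star|\le|\phi|$ on $[\delta\ne0]\setminus E_u$.

(2) Suppose that $u^\star$ is the characteristic function of $[Sf<0]$, where $f\in L^2(D)$ and $|[|Sf|\le t]|\le Ct$. This covers a smooth optimal design compactly contained in a smooth $D$ with $\Gamma_D=\partial D$. Then $\int|\delta||Sf|=\int fS\delta\le C|E_u|$. Hence $\|\delta\|_{L^1}\le Ct+C|E_u|/t$ for all $t>0$, and $\|\delta\|_{L^1}\le C|E_u|^{1/2}$.

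## 4. The one-dimensional case

In this section only, $D=(-1,1)$ with Dirichlet conditions at both ends. This describes layered data and designs in a rectangle with Neumann conditions on the two other sides.

**Theorem 4.1.** *In dimension one, there exist $c,C>0$ such that $c\sqrt a\le\omega(a)\le C\sqrt a$ for all $a\in(0,1/2]$.*

*Proof.* (1) We use the notation of Lemma 3.1 and set $w=\phi''$, so that $w''=\delta$ and $w(\pm1)=0$. Let $J=(p,q)$ be a component of $[\phi\ne0]$. Denote by $l$ its length and by $s$ the sign of $\phi$ on it, and set $e=|E_u\cap J|$ and $m=\int_J|\delta|$. Integrations by parts give
$$-\phi'(p)=\frac l6\big(2w(p)+w(q)\big)-\int_Jk\delta,\qquad k(t)=\frac{(t-p)(q-t)(2q-p-t)}{6l}.$$
With $d(t)=\operatorname{dist}(t,\partial J)$ we have $ld/12\le k\le l^2/12$. Next, $s\phi'(p)\ge0$, and $s\delta\le2\chi_{E_u}-|\delta|$ on $J$. Since $|\delta|\le1$, we also have $\int_J|\delta|d\ge m^2/4$. Therefore
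$$s\big(2w(p)+w(q)\big)+m^2/8\le le.\tag{4.1}$$
The same holds with $p$ and $q$ exchanged.

(2) Let $z$ be a zero of $\phi$ with $w(z)\ne0$. It is an isolated interior zero, and on at least one adjacent component $J_0$ the sign $s$ of $\phi$ is that of $w(z)$. If $z_1$ is the other endpoint of $J_0$, then (4.1) gives
$$2|w(z)|\le l_0e_0-s\,w(z_1).$$
If $s\,w(z_1)\ge0$, we stop. Otherwise $\phi$ has the sign of $w(z_1)$ on the component $J_1$ lying beyond $z_1$, and we repeat the argument. As $w$ is bounded, we obtain
$$|w(z)|\le\sum_{i\ge0}2^{-i-1}l_ie_i .$$
The chain $J_0,J_1,\dots$ moves in one direction. So, for each $i$, a given component occurs as $J_i$ for at most two starting points $z$. By the Cauchy–Schwarz inequality,
$$\sum_z|w(z)|^{1/2}\le C\sum_J(le)^{1/2}\le C|E_u|^{1/2}.$$
Returning to (4.1), we conclude that $\|\delta\|_{L^1}=\sum_Jm\le C|E_u|^{1/2}$.

(3) For the lower bound, let $a=200\ell^2$ and $I=(\frac12,\frac12+100\ell^2)\subset(\frac12,\frac34)$. Let $\delta$ be odd and equal to $\chi_I-\chi_{(0,\ell)}$ on $(0,1)$. The Dirichlet Green function of $(0,1)$ lies between $x(1-x)t(1-t)$ and $\min\{x(1-x),t(1-t)\}$. Hence its iterate lies between $\frac1{30}x(1-x)t(1-t)$ and $x(1-x)t$. For $x\in(0,1)$ this gives
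$$S^2\delta(x)\ge x(1-x)\Big(\frac1{30}\cdot\frac3{16}\cdot100\ell^2-\frac{\ell^2}2\Big)>0 .$$
Lemma 3.2 with $B=I\cup(-I)$ yields $\omega(a)\ge2\ell$. □

## 5. A Hölder estimate in the plane

**Proposition 5.1.** *There exist an absolute constant $\gamma_0>0$ and a constant $C=C(D,\Gamma_D)$ such that, for all data and all $u\in\mathcal E$,*
$$\|u-u^\star\|_{L^1(D)}\le C|E_u|^{\gamma_0}.$$

*Proof.* Set $a=|E_u|$. By (3.2) and $|\delta|\le1$, we may assume that $a$ is positive and small. Set
$$r_0=a^{1/8},\qquad\lambda_0=(C_0+1)a^{1/2},\qquad U(x,r)=\sup_{D\cap\bar B(x,r)}|\phi|.$$
Let $\mathcal G$ be the set of points $x\in D$ such that
$$\phi(x)\ne0,\qquad\operatorname{dist}(x,\partial D)>5r_0,\qquad|E_u\cap B(x,r)|\le a^{1/2}r^2\quad\forall r>0.$$
Recall that $\delta=0$ a.e. in $[\phi=0]$. By the Hardy–Littlewood maximal inequality,
$$\int_{D\setminus\mathcal G}|\delta|\le Ca^{1/8}.\tag{5.1}$$

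(1) Let $x\in\mathcal G$ and $\lambda\ge\lambda_0$. By (3.2), $U(x,s)<\lambda s^4$ for $s\ge r_0$, whereas the opposite inequality holds for small $s$. Hence there exists a unique $r=r_\lambda(x)\in(0,r_0)$ with
$$U(x,r)=\lambda r^4,\qquad U(x,s)<\lambda s^4\quad\forall s>r.\tag{5.2}$$
This radius decreases with $\lambda$. Lemma A.1 in $B(x,4r)$, together with (3.1), gives
$$\int_{B(x,2r)}\big(|D^2\phi|^2+|\phi\delta|\big)\le C\lambda^2r^6$$
with an absolute constant $C$. By the imbedding $H^2\subset\mathcal C^{0,1/2}$ and scaling,
$$|\phi(p)-\phi(q)|\le C\lambda r^4(|p-q|/r)^{1/2}\qquad\forall p,q\in B(x,2r).$$
Choose $z=z_\lambda(x)\in\bar B(x,r)$ with $|\phi(z)|=\lambda r^4$. For some absolute $\alpha\in(0,1/10)$, we have $|\phi|\ge\lambda r^4/2$ in $B(z,10\alpha r)$. Therefore
$$\int_{B(z,10\alpha r)}|\delta|\le C\lambda r^2.\tag{5.3}$$

(2) Set $K=(4+4/\alpha)^4$ and $\lambda_k=K^k\lambda_0$. Let $n$ be the largest integer with $\lambda_n\le a^{1/4}$. We write $r_k(x)$ and $z_k(x)$ for the objects associated with $\lambda_k$. Let $W$ be the union of the discs $B(z_k(x),2\alpha r_k(x))$ over $x\in\mathcal G$ and $0\le k\le n$. Vitali's covering lemma and (5.3) give
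$$\int_W|\delta|\le C\lambda_n|D|\le Ca^{1/4}.\tag{5.4}$$

(3) It remains to estimate the measure of $Z=\mathcal G\setminus W$. The sets
$$A_k=\bigcup_{x\in Z}B(x,2r_k(x))$$
decrease with $k$ and contain $Z$. Let $x\in Z$, $k<n$, $r=r_k(x)$ and $z=z_k(x)$. We claim that $B(z,\alpha r)$ does not meet $A_{k+1}$.

Suppose that it meets $B(x',2r')$, where $x'\in Z$ and $r'=r_{k+1}(x')$. Since $x'\notin B(z,2\alpha r)$, we have $2r'>\alpha r$. Moreover, $\bar B(x',r')\subset\bar B(x,2r+3r')$. Then (5.2) gives
$$\lambda_{k+1}r'^4\le\lambda_k(2r+3r')^4\le(3+4/\alpha)^4\lambda_kr'^4,$$
which contradicts the choice of $K$.

Thus each disc defining $A_k$ contains a disc of relative radius $\alpha/2$ disjoint from $A_{k+1}$. Vitali's lemma yields $|A_{k+1}|\le(1-\alpha^2/100)|A_k|$. Since $n\ge\log(1/a)/(4\log K)-C$, we get $|Z|\le Ca^\gamma$ for some absolute $\gamma>0$. Together with (5.1) and (5.4), this proves the result. □

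## 6. Variation of the bending moment with respect to perforations

A function is *clamped* on a curve if it vanishes there with its gradient. Its *moment* is the boundary value of its Laplacian. Functions of $H^2_0$ are extended by zero, and satisfy $\|\Delta v\|=\|D^2v\|$. We identify subsets of $\mathbb R$ with subsets of the axis $x_2=0$.

### 6.1. A perforated wall

Let $Q=(-1,1)^2$, $Q^+=Q\cap[x_2>0]$ and $\Phi_0=\frac12\max(x_2,0)^2$. Given $R\ge4$, set $\sigma=1/(4R)$ and $J=(-1+\sigma,1-\sigma)$. Divide $J$ into $N$ intervals of length $2R\varepsilon$ with midpoints $s_k$, so that $N\varepsilon=|J|/(2R)$. Define
$$T_k=(s_k-\varepsilon,s_k+\varepsilon),\qquad I=\{s\in J:|s-s_k|\ge2\varepsilon\ \ \forall k\},$$
$$H=(-1+\tfrac\sigma2,1-\tfrac\sigma2)\times(-\tfrac12,0),\qquad O_*=Q^+\cup H\cup\textstyle\bigcup_kT_k .$$
Thus $O_*$ consists of $Q^+$ and a chamber $H$, joined through $N$ slits in a wall. Let $e_*\in H^2_0(O_*)$ solve
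$$\int\Delta e_*\,\Delta v=\int_J\partial_2v\,dx_1\qquad\forall v\in H^2_0(O_*).\tag{6.1}$$
Then $\Phi_0+e_*$ is biharmonic in $O_*$. We denote by $m^\pm$ its moments on the upper and lower sides of $I$. The moment of $\Phi_0$ on the intact wall $(-1,1)$ is $1$, so the integral of its square root is $2$.

**Lemma 6.1.** *There exists an absolute $R$ such that, for all sufficiently large $N$,*
$$\int_I\big(|m^+|^{1/2}+|m^-|^{1/2}\big)\ge2+\frac1R .$$

*Proof.* Here $C$ denotes an absolute constant and $C_R$ a constant depending on $R$.

(1) With $z=x_1+ix_2$, and the branch $\sqrt{z^2-1}\sim z$ at infinity, set
$$\Theta(x)=\frac{x_2}4\operatorname{Im}\big(\sqrt{z^2-1}-z\big)\qquad(x_2>0),$$
and extend $\Theta$ as an odd function of $x_2$. It is biharmonic in each half-plane and clamped on $\{|x_1|\ge1,\ x_2=0\}$. For $i\le2$, its derivatives of order $i$ are $O(|z\mp1|^{3/2-i})$ near $\pm1$ and $O(|z|^{-i})$ at infinity. In particular $\Theta\in H^2_{loc}(\mathbb R^2)$. In the upper half-plane,
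$$\Delta\Theta=\tfrac12\operatorname{Re}\big(z/\sqrt{z^2-1}-1\big).$$
Hence $\Delta\Theta(x_1,0^\pm)=\mp\frac12$ for $|x_1|<1$, and $\Delta\Theta(x_1,0^\pm)=\pm q(x_1)$ for $|x_1|>1$, where
$$q(s)=\frac12\Big(\frac{|s|}{\sqrt{s^2-1}}-1\Big),\qquad\frac1{4s^2}\le q(s)\le\frac C{s^2}\quad(|s|\ge2).$$
Since $\partial_2\Delta\Theta$ is even in $x_2$, Green's formula gives, for every test function $v$ vanishing near $\pm1$,
$$\int\Delta\Theta\,\Delta v=\int_{|x_1|<1}\partial_2v\,dx_1-2\int_{|x_1|>1}q\,\partial_2v\,dx_1.\tag{6.2}$$

(2) Let $\zeta$ be a cut-off function depending only on $R$, equal to $1$ near $\bar J$ and supported in $(-1+\frac\sigma2,1-\frac\sigma2)\times(-\frac12,\frac12)$. Set
$$\tilde e=\zeta\sum_k\varepsilon^2\,\Theta\Big(\frac{x-(s_k,0)}\varepsilon\Big),\qquad f=e_*-\tilde e .$$
Cutting off near the tips of the slits shows that $\tilde e\in H^2_0(O_*)$. On the support of $\nabla\zeta$, the sum and its first two derivatives are bounded by $C_RN\varepsilon^2\le C_R\varepsilon$. On $T_k$, we have $\sum_{l\ne k}q((x_1-s_l)/\varepsilon)\le CR^{-2}$. Thus (6.1) and (6.2) yield, for $v\in\mathcal C_c^\infty(O_*)$,
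$$\Big|\int\Delta f\,\Delta v\Big|\le CR^{-2}\sum_k\int_{T_k}|\partial_2v|+C_R\,\varepsilon\|D^2v\| .$$
By Lemma A.3, $\int_{T_k}|\partial_2v|\le C\varepsilon\|D^2v\|_{L^2(B(s_k,2\varepsilon))}$. For $N$ large we obtain
$$\|D^2f\|\le CR^{-2}\varepsilon\sqrt N.\tag{6.3}$$

(3) Set $F_k=\|D^2f\|_{L^2(B(s_k,2R\varepsilon))}$. Let $s\in I$ with $d=|s-s_k|\in[2\varepsilon,R\varepsilon]$. In both half-discs of center $s$ and radius $d/2$, the function $f$ is biharmonic and clamped on the diameter. Lemma A.2 gives $|\Delta f(s,0^\pm)|\le CF_k/d$. By Hölder's inequality and (6.3),
$$\int_I|\Delta f(s,0^\pm)|^{1/2}ds\le C\sum_k(R\varepsilon F_k)^{1/2}\le CN\varepsilon R^{-1/2}.$$
At the same point $s$, the upper moment of $\Phi_0+\tilde e$ is at least $1$. Its lower moment is at least $\varepsilon^2/(4d^2)$ in absolute value. The integral in the statement is therefore at least
$$|J|-4N\varepsilon+N\varepsilon\log(R/2)-CN\varepsilon .$$
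Choose $R$ with $\log(R/2)\ge C+6$. The last quantity is then at least $|J|(1+1/R)$, which exceeds $2+1/R$. □

### 6.2. Iteration

We fix this $R$ and set $\beta=1/(10R)$. In this subsection, $C$ denotes a constant depending only on $R$. Four small parameters will be chosen in the order $\eta,\varepsilon,b,\rho$.

We first thicken the wall downwards to the thickness $b\ll\varepsilon$ and round all corners inside $Q$. This gives an open set $O_1$ with the following properties:

- $Q^+\subset O_1\subset O_*$, and $\partial O_1\cap Q$ is smooth;
- $O_1$ contains the points of $O_*$ at distance more than $2b$ from $\partial O_*$;
- within horizontal distance $\varepsilon/2$ of $I$, the wall is the strip $-b\le x_2\le0$.

Let $\Sigma=I\times\{0,-b\}$ be the union of the two faces of the wall. Let $e$ solve (6.1) in $H^2_0(O_1)$, and let $m$ be the moment of $\Phi_0+e$ on $\Sigma$.

The function $e$ is the orthogonal projection of $e_*$ onto $H^2_0(O_1)$, so $e\to e_*$ in $H^2$ as $b\to0$. By Lemma A.2, applied after a translation for the lower face, the moments converge uniformly. Hence, for $b$ small,
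$$\int_\Sigma|m|^{1/2}\ge2+8\beta.\tag{6.4}$$

A *cell* is a similar copy of $Q$, with the corresponding local coordinates. To *carve* it is to replace its copy of $Q^+$ by a copy of $O_1$. The *children* of $Q$ are disjoint cells of half-side $\rho<b/4$ whose axes lie in $\Sigma$ and cover it up to length $O(N\rho)$. They are oriented so that their upper halves lie in $O_1$. Further generations are defined by similarity.

The segments $\varepsilon\le|x_1-s_k|\le2\varepsilon$ of the axis are never removed by later carvings. Consider disjoint cells of half-side $r$, and let $J'$ be the union of their copies of $J$. If $v\in H^2$ is clamped on the copies of these segments, then Lemma A.3 gives, for any $\tau,\tau'\in L^2(J')$,
$$\Big|\int_{J'}(\tau\,\partial_2v-\tau'v)\Big|\le C\Big((\varepsilon r)^{1/2}\|\tau\|_{L^2(J')}+(\varepsilon r)^{3/2}\|\tau'\|_{L^2(J')}\Big)\|D^2v\|.\tag{6.5}$$
Also, if $f$ is biharmonic in $O_1$ within distance $\varepsilon/2$ of $\Sigma$ and clamped on the wall, then Lemma A.2 gives
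$$\|\Delta f\|_{L^2(\Sigma)}\le C\varepsilon^{-1/2}\|D^2f\|.\tag{6.6}$$

We say that a cell $Q'$ of half-side $r$ is *good for $\phi$, with amplitude $t\ne0$*, if in local unscaled coordinates
$$\|D^2(\phi-t\Phi_0)\|_{L^2(Q')}\le\eta|t|r .$$

**Lemma 6.2.** *For $\eta$ small enough, then $\varepsilon$, $b$ and $\rho$ successively small enough, the following holds. Let $O$ be obtained by carving $Q$ and any number of further generations. Let $\phi\in H^2(Q)$ vanish outside $O$ and be biharmonic in $O$. If $Q$ is good for $\phi$ with amplitude $1$, then a family of its children are good, with amplitudes $t_i$ satisfying*
$$\rho\sum_i|t_i|^{1/2}\ge1+\beta .$$

*Proof.* Set $O_0=Q^+$. For $i=0,1$, let $\phi_i\in\phi+H^2_0(Q)$ be the function which vanishes outside $O_i$ and is biharmonic in $O_i$.

(1) The function $\phi_0-\Phi_0$ minimizes $\|D^2\cdot\|$ among the functions which vanish outside $Q^+$ and have its boundary data. We compare it with $(1-\zeta)(\phi-\Phi_0)$, where $\zeta\in\mathcal C_c^\infty(Q)$ equals $1$ on $\bar H$. Poincaré's inequality gives $\|D^2(\phi_0-\Phi_0)\|\le C\eta$. By Lemma A.2, the traces $\tau=\Delta\phi_0$ and $\tau'=\partial_2\Delta\phi_0$ satisfy $|\tau-1|+|\tau'|\le C\eta$ on $J$.

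(2) By Green's formula, $e'=\phi_1-\phi_0-e\in H^2_0(O_1)$ satisfies
$$\int\Delta e'\,\Delta v=\int_J\big((\tau-1)\partial_2v-\tau'v\big)\qquad\forall v\in H^2_0(O_1).$$
Thus (6.5) gives $\|D^2e'\|\le C\eta\varepsilon^{1/2}$, and likewise $\|D^2e\|\le C\varepsilon^{1/2}$. Let $m_1$ be the moment of $\phi_1$ on $\Sigma$. By (6.6), $\|m_1-m\|_{L^2(\Sigma)}\le C\eta$ and $\|m\|_{L^2(\Sigma)}\le C$. For $\eta$ small, (6.4) implies
$$\int_\Sigma|m_1|^{1/2}\ge2+6\beta,\qquad\|m_1\|_{L^2(\Sigma)}\le C.\tag{6.7}$$
Moreover, by Lemma A.2, $\phi_1$ is bounded in $\mathcal C^3$ up to $\Sigma$ by a constant $C'$ independent of $\rho$, $O$ and $\phi$.

(3) We have $\phi-\phi_1\in H^2_0(O)$, and $\partial O_1\cap O$ lies in the children's copies of $J$. Green's formula for $\phi_1$, together with (6.5) and (6.7), gives for $\rho$ small
$$\|D^2(\phi-\phi_1)\|^2\le C\varepsilon\rho.\tag{6.8}$$
Let $t_i$ be the value of $m_1$ at the center of the child $Q_i$. Since $\phi_1$ is clamped on $\Sigma$, we have
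$$\|D^2(\phi_1-t_i\Phi_0)\|_{L^2(Q_i)}\le CC'\rho^2 .$$
So, for $\rho$ small, $Q_i$ is good with amplitude $t_i$ as soon as
$$|t_i|\ge\beta^2/4\qquad\text{and}\qquad\|D^2(\phi-\phi_1)\|_{L^2(Q_i)}\le\eta\beta^2\rho/8 .$$

By (6.7) and the $\mathcal C^3$ bound, for $\rho$ small the Riemann sums over all children satisfy
$$2\rho\sum|t_i|^{1/2}\ge2+5\beta,\qquad2\rho\sum t_i^2\le C.$$
The children violating the first condition contribute at most $2\beta$ to the first sum, because $\Sigma$ has length at most $4$. By (6.8), those violating the second condition cover a length at most $C\varepsilon/\eta^2$. By Hölder's inequality they contribute at most $C(\varepsilon/\eta^2)^{3/4}$, which is less than $\beta$ for $\varepsilon$ small. The remaining children contribute at least $2+2\beta$. □

From now on, $P_n$ denotes any quantity bounded by $cM^n$, where $M$ is absolute and $c$ depends only on $(D,\Gamma_D)$.

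**Proposition 6.3.** *There exist smooth domains $\Omega_n$ contained in a fixed compact subset of $D$, and a point $x_0\in\Omega_n$ at a fixed distance from their boundaries, with the following properties. Let $G_n\in H^2_0(\Omega_n)$ solve $\Delta^2G_n=\delta_{x_0}$ (the Dirac mass), and let $\tau_n$ be its moment. Then*
$$\int_{\partial\Omega_n}|\tau_n|^{1/2}\ge c(1+\beta)^n,\qquad c=c(D)>0.\tag{6.9}$$
*The boundary $\partial\Omega_n$ has length at most $P_n$ and a tubular neighborhood of width $1/P_n$. Its curvature and the derivatives of $G_n$ in that neighborhood (on the side of $\Omega_n$) are bounded by $P_n$ up to any fixed order.*

*Proof.* Take a smooth domain $\Omega_0\subset\subset D$ which coincides with $[x_2>0]$ near a boundary point, chosen as the origin. There is $x_0\in\Omega_0$ such that $t_0=\tau_0(0)\ne0$. Otherwise, by superposition, density and $H^4$ regularity, every solution of the clamped problem with a load in $L^2(\Omega_0)$ would have zero moment at the origin. This fails for a cut-off of $x_2^2$.

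Let $Q_0$ be a cell of small half-side $r_0$ centered at the origin; it is generation $0$. Let $\Omega_n$ be obtained from $\Omega_0$ by carving the generations $0,\dots,n-1$. As in (6.8), estimate (6.5) gives $\|D^2(G_n-G_0)\|\le C\varepsilon^{1/2}|t_0|r_0$ when $r_0$ is small. Also $\|D^2(G_0-t_0\Phi_0)\|_{L^2(Q_0)}=O(r_0^2)$. So, for $\varepsilon$ small compared with $\eta^2$ and $r_0$ small, $Q_0$ is good for every $G_n$, with amplitude $t_0$.

Applying Lemma 6.2 repeatedly after rescaling, we find good cells of generation $n$ whose amplitudes satisfy
$$r_0\rho^n\sum_i|t_i|^{1/2}\ge(1+\beta)^nr_0|t_0|^{1/2}.$$
These cells are not carved. By Lemma A.2, for $\eta$ small, $|\tau_n|\ge|t_i|/2$ on the middle half of their axes. This proves (6.9).

The number of cells is at most $P_n$. In discs of radius $c\rho^n$ centered on it, $\partial\Omega_n$ is a single arc which, after rescaling, is smooth uniformly in $n$. Finally, $\|D^2G_n\|$ is bounded. The remaining claims follow from Lemma A.2. □

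## 7. Accuracy of the stopping criterion

We now turn the plates into designs.

**Lemma 7.1.** *There exist an absolute $M_1>1$, and $c>0$ and $n_0$ depending on $(D,\Gamma_D)$, with the following property. For $n\ge n_0$ and $0<a\le M_1^{-n}$, there are a function $\delta:D\to\{-1,0,1\}$ and a disc $B$ of area $a$ such that*
$$\delta\,S^2\delta\le0\ \text{ a.e. outside }B,\qquad\|\delta\|_{L^1}\ge c(1+\beta)^n\sqrt a .$$

*Proof.* We drop the index $n$ from $\Omega$, $G$ and $\tau$. We shall impose finitely many conditions of the form $aP_n\le1$. They all hold for a suitable $M_1$ and for $n\ge n_0$.

Let $X=S(L^2(D))$ and $L=S^{-1}$. The space $X$ contains the $H^2$ functions with compact support in $D$, on which $L=-\Delta$. The norm $\|Lv\|$ controls the $H^2$ norm of $v$ on compact subsets of $D$. Let $\mathbf n$ be the outer normal to $\Omega$ and $\tau'=\partial_{\mathbf n}\Delta G$. For $v\in X$, Green's formula reads
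$$\int_DLG\,Lv=v(x_0)+\mathcal R(v),\qquad\mathcal R(v)=\int_{\partial\Omega}(\tau\,\partial_{\mathbf n}v-\tau'v).\tag{7.1}$$
Set $\mu_0=\mathcal H^1(\partial\Omega)^{-2}$ and, on $\partial\Omega$,
$$\mu=(\tau^2+\mu_0^2)^{1/2},\qquad\ell=2\sqrt{a\mu}.$$
Consider the band
$$\mathcal N=\{p+s\,\mathbf n(p):\ p\in\partial\Omega,\ |s|<\ell(p)\},$$
and let $B$ be the disc of center $x_0$ and area $a$. It is disjoint from $\mathcal N$.

(1) We claim that
$$|\mathcal R(v)|\le\frac1a\int_{\mathcal N}|v|+P_na^{1/4}\|Lv\|\qquad\forall v\in X.\tag{7.2}$$
On almost every normal segment, $v(p+s\mathbf n)$ differs from $v(p)+s\,\partial_{\mathbf n}v(p)$ by at most $|s|^{3/2}V(p)$. Here $V(p)$ is the $L^2$ norm of $D^2v$ on the segment. Hence
$$\frac1{2a}\int_{-\ell}^\ell|v|\,ds\ge\sqrt{\mu/a}\,|v(p)|+\mu\,|\partial_{\mathbf n}v(p)|-\frac{\ell^{5/2}}{2a}V(p).$$
We have $\mu\ge|\tau|$. For $aP_n\le1$, we also have $\sqrt{\mu/a}\ge|\tau'|$, and the Jacobian of the normal coordinates is at least $1/2$. Integrating over $\partial\Omega$ gives (7.2).

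(2) Let $\phi$ minimize over $X$ the continuous, convex and coercive functional
$$\mathcal J(v)=\frac12\|Lv\|^2-\frac1a\int_Bv+\frac1a\int_{\mathcal N}|v| .$$
Its optimality condition is
$$\int_DL\phi\,Lv=\frac1a\int_D\delta v\qquad\forall v\in X,\tag{7.3}$$
where $\delta=1$ in $B$, $\delta=0$ outside $B\cup\mathcal N$, and $|\delta|\le1$, $\delta\phi=-|\phi|$ in $\mathcal N$. Thus $a\phi=S^2\delta$. As in Lemma 3.1, $\delta=0$ a.e. in $[\phi=0]$. So $\delta$ takes its values in $\{-1,0,1\}$ and satisfies the required sign condition.

Set $v=\phi-G$. Since $G$ is clamped, $a^{-1}\int_{\mathcal N}|G|\le P_na^{1/2}$. By the imbedding into $\mathcal C^{0,1/2}$, the mean of $v$ over $B$ differs from $v(x_0)$ by at most $Ca^{1/4}\|Lv\|$. Using (7.1) and (7.2), we obtain
$$0\ge\mathcal J(\phi)-\mathcal J(G)\ge\frac12\|Lv\|^2-P_na^{1/4}\|Lv\|-P_na^{1/2}.$$
Therefore
$$\|L(\phi-G)\|\le P_na^{1/4}.\tag{7.4}$$

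(3) Define
$$\xi(p+s\mathbf n)=s\,\tau(p)\,\mu(p)^{-3/2}\zeta(s),$$
where $\zeta$ is a cut-off function at the scale of the tubular neighborhood, equal to $1$ near $0$. Then $\|L\xi\|\le P_n$, $\xi=0$ in $B$, and $|\xi|\le2\sqrt a$ in $\mathcal N$. By (7.3), (7.4) and (7.1),
$$\frac2{\sqrt a}\|\delta\|_{L^1}\ge\int_DL\phi\,L\xi\ge\int_{\partial\Omega}\tau^2\mu^{-3/2}-P_na^{1/4}.$$
Now $\tau^2\mu^{-3/2}\ge|\tau|^{1/2}-\mu_0^{1/2}$. For $aP_n\le1$, the right hand side is thus at least $\int_{\partial\Omega}|\tau|^{1/2}-2$. We conclude by (6.9). □

**Theorem 7.2.** *There exist absolute exponents $0<\gamma_0\le\gamma_1<1/2$ with the following property. For every planar domain $(D,\Gamma_D)$ as in Section 2, there are $c,C,a_0>0$ such that*
$$c\,a^{\gamma_1}\le\omega(a)\le C\,a^{\gamma_0}\qquad\forall a\in(0,a_0].$$
*The lower bound is already reached with $\nu=0$ and targets for which an optimal design exists.*

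*Proof.* The upper bound is Proposition 5.1. For the lower bound, take the largest $n$ with $a\le M_1^{-n}$ and combine Lemmas 7.1 and 3.2. This gives the exponent
$$\gamma_1=\frac12-\frac{\log(1+\beta)}{\log M_1}.$$
Comparing the two bounds shows that $\gamma_1\ge\gamma_0$. □

**Corollary 7.3.** *Let $y^\dagger\in L^2(D)$ and $\nu\in\mathbb R$ be arbitrary.*

(1) *Every $u\in\mathcal E$ satisfies $\int_D\min(u^\star,1-u^\star)\le C|E_u|^{\gamma_0}$. If no optimal design exists, then no design passes the test $|E_u|\le a$ for $a$ small enough.*

(2) *If a sequence of designs satisfies $|E_{u_n}|\to0$, then an optimal design exists and $u_n$ converges to it in $L^1(D)$.*

*Proof.* For $u\in\mathcal E$ we have $|u-u^\star|\ge\min(u^\star,1-u^\star)$. Both claims then follow from Proposition 5.1. □

**Remark 7.4.** (1) The $L^2$ angle between $\psi$ and $g_\psi$, which is reported in the experiments of [1], gives no such guarantee. Suppose that $u^\star\notin\mathcal E$ and $g^\star\not\equiv0$. Choose smooth functions $\varphi_n$ whose associated designs converge weakly to $u^\star$, and set $\psi_n=g^\star+\epsilon_n\varphi_n$ with $\epsilon_n\|\varphi_n\|_{L^\infty}\to0$ and $\epsilon_n>0$. The designs associated with $\psi_n$ also converge weakly to $u^\star$. So $\psi_n$ and $g_{\psi_n}$ both tend to $g^\star$, and the angle tends to zero. Yet these designs stay at a positive $L^1$ distance from $u^\star$.

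(2) Our results concern the exact sensitivity. If a discrete sensitivity satisfies $\|g_u^h-g_u\|_{L^\infty}\le\epsilon_h$, then Proposition 5.1 applies with $|E_u|$ replaced by the area of the discrete wrong-sign set plus $|[|g^h_u|\le\epsilon_h]|$. We make no claim about the discrete test alone.

(3) The targets in the lower bound depend on $a$, and we do not claim that the corresponding designs occur as iterates of the algorithm. The value of the best exponent in the plane remains open.

## Appendix A. Estimates for the bilaplacian

**Lemma A.1.** *Let $\phi\in H^4(B(x,2r))$, $f=\Delta^2\phi$ and $U=\sup_{B(x,2r)}|\phi|$. Then, with an absolute constant $C$,*
$$\int_{B(x,r)}\big(|D^2\phi|^2+|\phi f|\big)\le Cr^{-2}U^2+C\int_{B(x,2r)}\max(\phi f,0).$$

*Proof.* Let $\zeta$ be a standard cut-off function between the two discs. Young's inequality gives
$$\int\zeta^4\phi f=\int D^2\phi:D^2(\zeta^4\phi)\ge\frac12\int\zeta^4|D^2\phi|^2-Cr^{-2}\int\zeta^2|\nabla\phi|^2-Cr^{-2}U^2 .$$
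An integration by parts shows that, for every $t\in(0,1)$,
$$\int\zeta^2|\nabla\phi|^2\le tr^2\int\zeta^4|D^2\phi|^2+CU^2/t .$$
We take $t$ small and write $\phi f=2\max(\phi f,0)-|\phi f|$. □

The next lemma is the classical boundary regularity for the clamped plate (see [8, Chapter 2]), combined with Poincaré's inequality and scaling.

**Lemma A.2.** *Let $f\in H^2$ be biharmonic in a half-disc of radius $d$ and clamped on its diameter. For every $k\ge2$, in the concentric half-disc of radius $d/2$,*
$$|D^kf|\le C_k\,d^{1-k}\|D^2f\|_{L^2}.$$
*The same holds along a smooth arc, with constants depending on the smoothness of the arc rescaled to $d=1$.*

**Lemma A.3.** *Let $\Lambda\ge2$, and let $v\in H^2(B(0,\Lambda\varepsilon))$ be clamped on $(\varepsilon,2\varepsilon)\times\{0\}$. On the horizontal diameter $T$ of the disc,*
$$\varepsilon^{-1/2}\|\nabla v\|_{L^2(T)}+\varepsilon^{-3/2}\|v\|_{L^2(T)}\le C_\Lambda\|D^2v\|_{L^2(B(0,\Lambda\varepsilon))}.$$

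*Proof.* By scaling we may take $\varepsilon=1$. No nonzero affine function is clamped on a segment. Hence, by compactness, $\|D^2v\|$ is equivalent to the $H^2$ norm on the functions considered. The trace theorem concludes the proof. □

## References

[1] S. Amstutz. Analysis of a level set method for topology optimization. *Optim. Methods Softw.*, 26(4-5):555–573, 2011.

[2] S. Amstutz and H. Andrä. A new algorithm for topology optimization using a level-set method. *J. Comput. Phys.*, 216(2):573–588, 2006.

[3] H. Brezis and W. A. Strauss. Semi-linear second-order elliptic equations in $L^1$. *J. Math. Soc. Japan*, 25:565–590, 1973.

[4] L. Carleson and P. W. Jones. On coefficient problems for univalent functions and conformal dimension. *Duke Math. J.*, 66(2):169–206, 1992.

[5] K. Deckelnick and M. Hinze. A note on the approximation of elliptic control problems with bang-bang controls. *Comput. Optim. Appl.*, 51(2):931–939, 2012.

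[6] A. Domínguez Corella, N. Jork, and V. Veliov. Stability in affine optimal control problems constrained by semilinear elliptic partial differential equations. arXiv:2204.12964, 2022.

[7] A. Domínguez Corella and G. Wachsmuth. Stability and genericity of bang-bang controls in affine problems. arXiv:2307.05418, 2023.

[8] F. Gazzola, H.-C. Grunau, and G. Sweers. *Polyharmonic boundary value problems*, volume 1991 of *Lecture Notes in Mathematics*. Springer, Berlin, 2010.

[9] P. Koskela and S. Rohde. Hausdorff dimension and mean porosity. *Math. Ann.*, 309(4):593–609, 1997.

[10] F.-H. Lin. Second derivative $L^p$-estimates for elliptic equations of nondivergent type. *Proc. Amer. Math. Soc.*, 96(3):447–451, 1986.

[11] J. R. Philip. Flows satisfying mixed no-slip and no-shear conditions. *Z. Angew. Math. Phys.*, 23:353–372, 1972.

[12] N. T. Qui and D. Wachsmuth. Stability for bang-bang control problems of partial differential equations. arXiv:1707.03698, 2017.

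[13] G. Stampacchia. Le problème de Dirichlet pour les équations elliptiques du second ordre à coefficients discontinus. *Ann. Inst. Fourier*, 15(1):189–257, 1965.

[14] D. Wachsmuth. A topological derivative-based algorithm to solve optimal control problems with $L^0(\Omega)$ control cost. arXiv:2211.12246, 2022.
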